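**Highlights**

Claude

*Autonomous unpublished manuscript*

- The null distribution of the likelihood ratio test of the Admixture Model against the Linkage Model depends on the marker map.
- Although a single one-sided parameter is tested, the least favourable limit is $\chi^2(2)$.
- For bounded gaps, we give a necessary and sufficient condition for the limit $\frac12\chi^2(0)+\frac12\chi^2(1)$.

# One Parameter, Two Degrees of Freedom: How the Marker Map Determines the Level of the Test for Linkage

**Abstract.** The Admixture Model is the case $r=\infty$ of the Linkage Model. Heinzel (2025) tests this hypothesis with the likelihood ratio statistic $\Lambda$ and calibrates the test by $\frac12\chi^2(0)+\frac12\chi^2(1)$. We ask how the null distribution of $\Lambda$ depends on the positions of the markers. If short gaps between markers are informative and do not cluster, we prove that $\limsup\mathbb P(\Lambda\ge c)\le e^{-c/2}$, and we construct maps for which $\Lambda$ converges to $\chi^2(2)$. Hence $2\log(1/\alpha)$ is the smallest critical value that is valid for all these maps, and the nominal 5% test has worst-case asymptotic size 25.9%. For gaps bounded away from zero and infinity, we determine the limit laws and characterize the maps for which the usual calibration is right. For randomly placed markers, the limit is a functional of a Poisson process. When these markers are weakly informative, small nominal levels are exceeded by the factor $\sqrt2$.

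*Keywords: Linkage Model, Admixture Model, Likelihood Ratio Test, Marker Map, Least Favourable Distribution, Ville's Inequality*

## 1 Introduction

In the Linkage Model (Falush et al., 2003), the ancestral population along a chromosome is a hidden Markov chain. Across a gap of length $d_m$, the chain keeps its state with probability $e^{-rd_m}$ and is otherwise redrawn from the ancestry vector $q$. For $r=\infty$ the markers are independent, which is the Admixture Model. Heinzel (2025) proposed to choose between the models by the likelihood ratio test of
$$H_0:r=\infty\qquad\text{vs.}\qquad H_1:r<\infty. \tag{1}$$
Her critical value comes from the boundary theorem of Self and Liang (1987), which she invokes under additional assumptions that are left unspecified.

If all gaps equal $d$, then $e^{-rd}$ is a regular parameter and this calibration is natural. For unequal gaps, the numbers $e^{-rd_m}$ vanish at different speeds, so the direction in which the model approaches $H_0$ changes with $r$. We therefore ask which null distributions a marker map can produce, and which one is the worst.

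The existing theory does not answer this. Dannemann and Holzmann (2008) carry the classical boundary results over to homogeneous Hidden Markov Models. Gassiat and Keribin (2000) show that the statistic diverges when the number of hidden states is tested. The general theorems of Ekvall et al. (2026) allow singular information and unidentifiable nuisance parameters, but require a quadratic expansion and a tangent cone. In problem (1), the alternative can remain a curve in the limit, and the limit need not be Gaussian. Dette et al. (2026) test a different hypothesis, single-population ancestry, for independent markers.

The closest result to our upper bound comes from another area. Ming et al. (2026) proved a conjecture of Wang and Zhao (2003): for independent centred variables $\xi_m\ge-1$, the maximum of $\prod_m(1+\lambda\xi_m)$ over $\lambda\in[0,1]$ exceeds $x$ with probability at most $1/x$. We show that the Hidden Markov likelihood ratio, with $q$ estimated, reduces to a product of this type in which every factor has its own $\lambda$. Their demimartingale argument adapts to such products, and we show that marker maps attain the resulting bound.

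Section 2 defines the models and Section 3 states the results. Section 4 applies them to specific maps, and Section 5 contains the proofs.

## 2 Models

We observe alleles $X_1,\dots,X_M\in\{0,1\}$. The vector $p_m=(p_{1,m},\dots,p_{K,m})$ contains the known allele frequencies at marker $m$ in the $K$ populations. For $m\ge2$, the *gap* $d_m\in(0,\infty]$ is the distance between markers $m-1$ and $m$. An infinite gap starts a new chromosome, so several chromosomes and phased haplotypes are included. The *design* $(p_m,d_m)_m$ may depend on $M$. We write $\theta_m=\theta_m(r):=e^{-rd_m}$ for $r\in(0,\infty]$, and $\theta_m:=0$ for $m\le1$. The set of probability vectors on $\{1,\dots,K\}$ is $\mathbb S^K$.

**Definition 2.1 (Linkage Model and Admixture Model).** Under $\mathbb P_{q,r}$, the hidden chain $(Z_m)$ has initial law $q\in\mathbb S^K$ and transition probabilities
$$\mathbb P_{q,r}(Z_m=l\mid Z_{m-1}=k)=\theta_m1_{\{k=l\}}+(1-\theta_m)q_l .$$
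Given the chain, the $X_m$ are independent Bernoulli variables with parameters $p_{Z_m,m}$. The Admixture Model is the case $r=\infty$.

**Definition 2.2 (Test Statistic).** Fix $r_{\rm lb}>0$ and let $\Theta:=\mathbb S^K\times[r_{\rm lb},\infty]$. We define
$$\Lambda_M:=2\log\frac{\max_{(q,r)\in\Theta}\mathbb P_{q,r}(X_1,\dots,X_M)}{\max_{q\in\mathbb S^K}\mathbb P_{q,\infty}(X_1,\dots,X_M)} .$$
For $\alpha\in(0,\frac12)$, the test of Heinzel (2025) rejects if $\Lambda_M>c_\alpha$, the $(1-2\alpha)$-quantile of $\chi^2(1)$.

We put no upper bound on $r$, so that the models are nested. From now on, $q^0\in\mathbb S^K$ is fixed, and $\mathbb P,\mathbb E$ refer to $(q^0,\infty)$.

**Definition 2.3 (Pair Scores).** Let $\pi_m(q):=\langle q,p_m\rangle$ and
$$\varepsilon_m(q):=\frac{X_m-\pi_m(q)}{\pi_m(q)(1-\pi_m(q))},\qquad \Delta_m(q):=\sum_kq_kp_{k,m-1}p_{k,m}-\pi_{m-1}(q)\pi_m(q).$$
We omit the argument if $q=q^0$. The *pair score* of gap $m$ is $\xi_m:=\Delta_m\varepsilon_{m-1}\varepsilon_m$. It is centred, and we write $w_m:=\mathbb E\xi_m^2$. Finally, let
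$$V(r):=\sum_mw_m\theta_m^2,\qquad U(r):=\sum_m\theta_m^2,\qquad W(r):=\sum_m\theta_{m-1}^2\theta_m^2 .$$

**Definition 2.4 (Gaussian Limit Laws).** Let $\mu$ be either a finite non-zero measure with compact support in $(0,\infty)$, or the standard exponential law $\mathrm{Exp}$. Let $v(s):=\int e^{-2sx}\mu(dx)$ and $I:=\{s\in\mathbb R:v(s)<\infty\}$. Then $v$ is a decreasing bijection from $I$ to $(0,\infty)$. Let $G$ be the smooth centred Gaussian process on $I$ with $\mathbb EG(s)G(s')=v((s+s')/2)$. We define
$$\Lambda_\mu:=\sup_{s\in I}\big(2G(s)-v(s)\big)^+ .$$

If $\mu$ is a point mass, then $G=\sqrt v\,N$ for a standard normal $N$. In this case, $\Lambda_\mu=(N^+)^2\sim\frac12\chi^2(0)+\frac12\chi^2(1)$.

## 3 Main Results

**Assumption 3.1 (Design).** There are $\kappa>0$ and a decreasing function $\omega$ with $\lim_{r\to\infty}\omega(r)=0$ such that the following holds for all large $M$ and all $r>0$.

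- **(B1)** $p_{k,m}\in[\kappa,1-\kappa]$ for all $k,m$.
- **(B2)** $\sum_m\langle p_m,h\rangle^2\ge\kappa M|h|^2$ whenever $\sum_kh_k=0$.
- **(B3)** At least $\kappa M$ gaps have length at most $1/\kappa$.
- **(B4)** Short gaps are informative: $1+V(r)\ge\kappa U(r)$.
- **(B5)** Short gaps do not cluster: $W(r)\le\omega(r)(1+U(r))$.

**Remark 3.2 (Assumptions).** The design conditions (A2)–(A6) of Heinzel (2025) imply (B1), (B2), (B3) and (B5). Condition (B4) is additional. It holds if $|\Delta_m|$ is bounded below, and for equal gaps it follows from her condition (A4). On the other hand, we allow arbitrarily short gaps, and $q^0$ need not be an interior point.

Let $\xi_m^*$ be *independent* random variables with the same marginal laws as the $\xi_m$. We set
$$\ell(r):=\sum_m\log(1+e^{-rd_m}\xi_m),\qquad \ell^*(r):=\sum_m\log(1+e^{-rd_m}\xi^*_m),\qquad\Lambda_M^*:=2\sup_{r\in(0,\infty]}\ell^*(r).$$

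**Theorem 1 (Reduction to Independent Pairs).** *Let Assumption 3.1 hold. Then $\Lambda_M$ is tight and $\Lambda_M=2\sup_r\ell(r)+o_{\mathbb P}(1)$. Moreover, $\mathbb Ef(\Lambda_M)-\mathbb Ef(\Lambda_M^*)\to0$ for every bounded continuous $f$.*

**Theorem 2 (Least Favourable Distribution).**

*(a) Under Assumption 3.1, for every $c>0$,*
$$\limsup_{M\to\infty}\mathbb P(\Lambda_M\ge c)\le e^{-c/2}=\mathbb P(\chi^2(2)\ge c).$$

*(b) There are designs satisfying Assumption 3.1 for which $\Lambda_M\Rightarrow\chi^2(2)$.*

*(c) For all $c,\eta>0$, there is a single infinite sequence of markers with $\liminf_M\mathbb P(\Lambda_M>c)\ge e^{-c/2}-\eta$. It has $K=2$, constant allele frequencies and finitely many gap lengths. It satisfies Assumption 3.1 and conditions (A2)–(A6) of Heinzel (2025).*

For bounded gaps, the limit is determined by one probability measure, which can be computed from the design and $q^0$. Let $r_M$ solve $V(r_M)=1$, and let
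$$\mu_M:=\sum_mw_me^{-2r_Md_m}\,\delta_{d_m}.$$
We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail function.

**Theorem 3 (Bounded Gaps).** *Let Assumption 3.1 hold, and let all finite gaps lie in a fixed interval $[\kappa_d,d_{\rm up}]\subset(0,\infty)$.*

*(a) If $\mu_M\Rightarrow\mu$ along a subsequence, then $\Lambda_M\Rightarrow\Lambda_\mu$ along this subsequence.*

*(b) For every $\alpha\in(0,\frac12)$, we have $\liminf_M\mathbb P(\Lambda_M>c_\alpha)\ge\alpha$. Moreover, $\limsup_M\mathbb P(\Lambda_M>c_\alpha)\le\alpha$ if and only if the variance of $\mu_M$ tends to zero.*

*(c) For every $c>0$,*
$$\limsup_{M\to\infty}\mathbb P(\Lambda_M\ge c)\le\frac{\kappa_d+d_{\rm up}}{2\sqrt{\kappa_dd_{\rm up}}}\cdot\frac{\varphi(\sqrt c)}{\sqrt c}.$$

**Theorem 4 (Randomly Placed Markers).** *Let the gaps be i.i.d. standard exponential. Independently, let the $p_m$ be i.i.d. in $[\kappa,1-\kappa]^K$. Assume that $\Delta_2$ is not a.s. zero, and that $\mathbb E\langle p_1,h\rangle^2>0$ for all $h\ne0$ with $\sum_kh_k=0$.*

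*(a) Under the joint law of design and data,*
$$\Lambda_M\Rightarrow\Lambda^{\rm Poi}:=2\sup_{t\in(0,\infty]}\sum_{i\ge1}\log\big(1+e^{-t\Gamma_i}\xi^{(i)}\big).$$
*Here $(\Gamma_i)$ is a Poisson process of rate one, and the $\xi^{(i)}$ are i.i.d. copies of $\xi_2$, independent of $(\Gamma_i)$.*

*(b) If $p_m$ is replaced by $\pi_m\mathbf 1+\sqrt a\,(p_m-\pi_m\mathbf 1)$, then $\Lambda^{\rm Poi}\Rightarrow\Lambda_{\rm Exp}$ as $a\downarrow0$.*

*(c) We have $\mathbb P(\Lambda_{\rm Exp}>c_\alpha)>\alpha$ for all $\alpha\in(0,\frac12)$, and $\mathbb P(\Lambda_{\rm Exp}>c_\alpha)/\alpha\to\sqrt2$ as $\alpha\downarrow0$.*

A larger critical value does not change the order of the alternatives that can be detected.

**Proposition 3.3 (Power).** *Let Assumption 3.1 hold. If $V(r'_M)\to0$, then the total variation distance between $\mathbb P_{q^0,r'_M}$ and $\mathbb P$ tends to zero. If $r_M(t)$ solves $V(r)=t$, then for every $c>0$*
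$$\lim_{t\to\infty}\liminf_{M\to\infty}\mathbb P_{q^0,r_M(t)}(\Lambda_M>c)=1 .$$

## 4 Application to Marker Maps

All numbers in this section are values of the asymptotic formulas. We take $\alpha=0.05$, so that $c_\alpha\approx2.71$.

### 4.1 Bounded Gaps

Assume (B1), (B2) and that $|\Delta_m|$ is bounded below. For equal gaps, $\mu_M$ is a point mass, and Theorem 3 confirms the usual calibration.

The same holds almost surely for i.i.d. gaps in $[\kappa_d,d_{\rm up}]$. Indeed, let $x_0$ be the left end of their support. A positive fraction of the gaps is at most $x_0+\delta$, and $r_M\to\infty$. Hence $\mu_M((x_0+2\delta,\infty))=O(e^{-2\delta r_M})\to0$.

The calibration can fail when a few short gaps carry as much information as many long ones. Take constant allele frequencies, so that $w_m=w$. Let $d_m=1$ if $m$ is a square and $d_m=2$ otherwise. Then
$$V\big(\tfrac14\log M+s\big)\to w(e^{-2s}+e^{-4s}).$$
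Thus $\mu_M$ converges to a law with two atoms, and the test exceeds every nominal level in $(0,\frac12)$. By Theorem 2(c), more gap lengths bring the size arbitrarily close to $e^{-c_\alpha/2}\approx0.259$. The critical value $2\log20\approx5.99$ is valid for all designs satisfying Assumption 3.1, and no smaller one is.

### 4.2 Random Markers

The data analysis of Heinzel (2025) uses a random subset of markers, which Theorem 4 idealizes. Here the statistic is driven by the closest pairs. In the limit of weak markers, Lemma 5.10 shows that the size is at most $0.089$ at $c_\alpha$, and at most $0.043$ at the critical value $3.84$.

Irregular spacing also has a benefit. By Proposition 3.3, equal gaps $d$ detect linkage up to $r=(\log M)/(2d)+O(1)$. For random markers, $V(r)$ is of order $M/r$ in the range $1\le r\ll M$, so the threshold is of order $M$.

## 5 Proofs of the Main Results

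We first study sums of the form $\ell(r)$. We then reduce the likelihood ratio to such a sum, and finally analyse the limit laws. The constants $C,c_1,c_2,\dots$ do not depend on $M$, and $C$ may change from line to line. By (B3) and (B4),
$$V(A)\ge\kappa^2e^{-2A/\kappa}M-1\qquad\text{for every }A>0. \tag{2}$$
In particular, a sequence of values $r$ along which $V(r)$ stays bounded tends to infinity.

Let $b_m\in[\kappa,1-\kappa]^K$ have the entries $p_{k,m}^{X_m}(1-p_{k,m})^{1-X_m}$. The Bayes update of $\gamma\in\mathbb S^K$ is $F_m(\gamma):=(b_{m,k}\gamma_k/\langle b_m,\gamma\rangle)_k$. A direct calculation gives, for $q,\gamma\in\mathbb S^K$,
$$\frac{\langle b_m,\gamma\rangle}{\langle b_m,q\rangle}=1+\varepsilon_m(q)\langle p_m,\gamma-q\rangle,\qquad\langle p_m,F_{m-1}(q)-q\rangle=\Delta_m(q)\varepsilon_{m-1}(q). \tag{3}$$
Together with $1\le|\varepsilon_m|\le1/\kappa$, this shows
$$\kappa\le1+\xi_m\le1/\kappa,\qquad\kappa^4w_m\le\xi_m^2\le\kappa^{-4}w_m. \tag{4}$$

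### 5.1 Sums over Pairs

**Lemma 5.1 (Maximal Inequality).** *Let the $Y_m$ be centred, uniformly bounded, and independent within each residue class of $m$ modulo 3. Let $a_m\in(0,\infty]$ satisfy $\sum_me^{-ra_m}<\infty$ for all $r>0$. Put $S(r):=\sum_me^{-ra_m}Y_m$ and $T(r):=\sum_me^{-2ra_m}\mathbb EY_m^2$. Then, for $y>0$ and a universal $C$,*
$$\mathbb E\sup_{r:\,T(r)\le y}S(r)^2\le12y,\qquad\mathbb E\sup_r\frac{|S(r)|}{y+T(r)}\le\frac C{\sqrt y}.$$

*Proof.* For $r\ge r_0$, we have
$$S(r)=\int_0^1\sum_m1_{\{e^{-(r-r_0)a_m}>x\}}\,e^{-r_0a_m}Y_m\,dx,$$
where terms with $a_m=\infty$ are omitted. So $S(r)$ is an average of partial sums of the $e^{-r_0a_m}Y_m$, taken in increasing order of $a_m$. Doob's inequality in each residue class gives $\mathbb E\sup_{r\ge r_0}S(r)^2\le12\,T(r_0)$. Since $T$ is decreasing, the first claim follows. For the second, apply the first on the sets $\{2^jy\le y+T(r)<2^{j+1}y\}$, $j\ge0$, and sum. ∎

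**Definition 5.2 (Array).** An *array* is a finite or countable family $(d_m,\xi_m)$ with deterministic $d_m\in(0,\infty]$ and $\sum_me^{-rd_m}<\infty$ for all $r>0$. The $\xi_m$ are centred, satisfy (4) with $w_m=\mathbb E\xi_m^2$, and are independent within each residue class modulo 3. We define $\ell$ and $V$ as before. For $0\le t<V(0+)$, let $r(t)$ solve $V(r)=t$, and put $\bar\ell(t):=\ell(r(t))$.

Both $(d_m,\xi_m)$ and $(d_m,\xi_m^*)$ are arrays.

**Lemma 5.3 (Tightness).** *There are $c_1,C>0$, depending only on $\kappa$, such that every array satisfies*
$$\mathbb P\Big(\sup_r\big(\ell(r)+c_1V(r)\big)>x\Big)\le Cx^{-1/2},\qquad x>0. \tag{5}$$
*For a sequence of arrays with $V(0+)\to\infty$, the processes $\bar\ell$ are tight in $C[0,T]$ for every $T$. If their finite-dimensional distributions converge, then $\sup_r\ell(r)$ converges in law to the supremum of the continuous limit process.*

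*Proof.* Let $S(r):=\sum_m\theta_m\xi_m$. On $(-1,1/\kappa]$ we have $\log(1+x)\le x-c_2x^2$. By (4), it follows that $\ell\le S-2c_1V$ for some $c_1>0$. Lemma 5.1 with $y=x/c_1$ gives (5).

Let $t'<t$, and write $\theta_m'\le\theta_m$ for the values at $r(t')$ and $r(t)$. The derivative of $\log(1+\theta\xi_m)$ in $\theta$ is $\xi_m+O(\theta w_m)$. Hence
$$\bar\ell(t)-\bar\ell(t')=\sum_m(\theta_m-\theta_m')\xi_m+O(t-t').$$
Moreover, $\sum_mw_m(\theta_m-\theta'_m)^2\le\sum_mw_m(\theta_m^2-\theta_m'^2)=t-t'$. Splitting into residue classes and using (4), we obtain $\mathbb E(\bar\ell(t)-\bar\ell(t'))^4\le C_T(t-t')^2$ on $[0,T]$. As $\bar\ell(0)=0$, Kolmogorov's criterion gives tightness.

By (5), the supremum of $\bar\ell$ differs from its supremum over $[0,T]$ with probability at most $CT^{-1/2}$. This proves the last claim. ∎

**Lemma 5.4 (Gaussian Limit).** *Consider a sequence of arrays with independent $\xi_m$, and let $\mu$ be as in Definition 2.4. Suppose there are increasing affine maps $\rho_n$ such that, for every $s\in I$, we have $\rho_n(s)>0$ eventually and*
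$$V(\rho_n(s))\to v(s),\qquad\max_mw_me^{-2\rho_n(s)d_m}\to0 .$$
*Then $2\sup_r\ell(r)\Rightarrow\Lambda_\mu$.*

*Proof.* By monotonicity, both limits are locally uniform in $s$. Thus, for $t>0$, we have $r(t)=\rho_n(s_n)$ with $s_n\to v^{-1}(t)$. The covariance of $S(r)=\sum_m\theta_m(r)\xi_m$ and $S(r')$ is $V((r+r')/2)$. Lindeberg's theorem therefore shows that the finite-dimensional distributions of $S(r(t))$ converge to those of $G(v^{-1}(t))$.

At $r(t)$, the sum $\sum_m\theta_m^2\xi_m^2$ has mean $t$ and vanishing variance, and $\sum_m|\theta_m\xi_m|^3\to0$. So the finite-dimensional distributions of $\bar\ell(t)$ converge to those of $G(v^{-1}(t))-t/2$. Lemma 5.3 gives the claim. ∎

### 5.2 Reduction to Independent Pairs

In this subsection, Assumption 3.1 holds. We write
$$h:=q-q^0,\qquad L(q,r):=\frac{\mathbb P_{q,r}(X_1,\dots,X_M)}{\mathbb P(X_1,\dots,X_M)},\qquad D(q,r):=1+M|h|^2+U(r).$$
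For $\delta\in(0,1)$, we choose $A\ge r_{\rm lb}$ with $\omega(A)\le\delta^2$ and set $\mathcal N_\delta:=\{(q,r)\in\Theta:|h|\le\delta,\ r\ge A\}$. We first exclude all other parameters, using the standard combination of Hellinger affinities and bracketing.

**Lemma 5.5 (Consistency).** *For every $\delta$, we have $\mathbb P(\sup_{\Theta\setminus\mathcal N_\delta}L\ge1)\to0$.*

*Proof.* Let $(q,r)\in\Theta\setminus\mathcal N_\delta$ and let $M$ be large. The constants below do not depend on $(q,r)$.

*Step 1: Many pairs have the wrong law.* Let $\tau_m$ be the total variation distance between the laws of $(X_{m-1},X_m)$ under $\mathbb P_{q,r}$ and $\mathbb P$. The means of $X_m$ differ by $\langle p_m,h\rangle$. The covariances differ by $\theta_m\Delta_m(q)$, as in the identifiability proof of Heinzel (2025). By (B2) and $|\Delta_m(q)-\Delta_m|\le C|h|$, we get
$$M|h|^2+V(r)\le C\sum_m\tau_m^2 .$$
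Since $|h|>\delta$ or $r<A$, the left side is of order $M$ by (2). So there is $\eta>0$ such that $\tau_m\ge\eta$ for at least $\eta M$ indices.

*Step 2: The chain forgets between these pairs.* Call $m$ *short* if $d_{m-1}+d_m\le1/B$. The number of short indices is at most $e^2W(B)\le e^2\omega(B)M$. We fix $B$ such that this is at most $\eta M/8$. Then we fix $n$ with $\exp(-r_{\rm lb}(n-4)/(4B))\le\eta/2$.

Let $t_j$ be the $jn$-th index with $\tau_m\ge\eta$, and consider the blocks $(t_{j-1},t_j]$, $j\ge2$. At most $\eta M/(4n)$ blocks contain $n/2$ or more short indices. We call the other blocks *good*. There are at least $\eta M/(2n)$ of them.

In a good block, at least $n/2-2$ of the indices $t_{j-1}+2,\dots,t_j-1$ are not short. Hence the markers $t_{j-1}$ and $t_j-1$ are at distance $x\ge(n-4)/(4B)$. The chain is redrawn from $q$ between them with probability $1-e^{-rx}\ge1-\eta/2$. So, for every law of $Z_{t_{j-1}}$, the resulting law of $(X_{t_j-1},X_{t_j})$ is at distance at least $\eta/2$ from its law under $\mathbb P$.

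*Step 3: Uniformity.* We partition $\Theta\setminus\mathcal N_\delta$ into at most $CM^{2K+3}$ cells, on each of which every $q_k$ and $\sum_m\theta_m$ vary by at most $M^{-2}$. By monotonicity, every $\theta_m$ then also varies by at most $M^{-2}$.

Take one parameter from a cell. Add $2M^{-2}$ to all its initial and transition probabilities, and divide them by $1+2KM^{-2}$. Let $\tilde L$ be the likelihood ratio of this modified model. On the cell,
$$L\le(1+2KM^{-2})^M\tilde L\le2\tilde L .$$
From any starting point, the modified and the original chain can be coupled with failure probability at most $2K/M$. Thus, in the modified model, the conditional law of a good block given all earlier observations is at distance at least $\eta/3$ from its law under $\mathbb P$.

Two laws at distance $\tau$ have Hellinger affinity at most $\sqrt{1-\tau^2}$. Conditioning block by block gives
$$\mathbb E\tilde L^{1/2}\le(1-\eta^2/9)^{\eta M/(4n)}.$$
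Markov's inequality and a union bound over the cells finish the proof. ∎

Near the null parameter, the contributions of $q$ and $r$ separate.

**Lemma 5.6 (Separation).** *Let $R(q,r):=\log L(q,r)-\log L(q,\infty)-\ell(r)$. Then $\mathbb E\sup_{\mathcal N_\delta}|R|/D\le C\delta$, where $C$ depends only on $\kappa$ and $K$.*

*Proof.* Let $\gamma_m$ be the law of $Z_m$ given $X_1,\dots,X_{m-1}$ under $\mathbb P_{q,r}$. It satisfies $\gamma_1=q$ and $\gamma_m=q+\theta_m(F_{m-1}(\gamma_{m-1})-q)$. By (3),
$$\frac{L(q,r)}{L(q,\infty)}=\prod_{m\ge2}(1+\theta_m\zeta_m),\qquad\zeta_m:=\Xi_m(q,\gamma_{m-1}),\qquad\Xi_m(q,\gamma):=\varepsilon_m(q)\langle p_m,F_{m-1}(\gamma)-q\rangle, \tag{6}$$
and $\kappa\le1+\zeta_m\le1/\kappa$. By (B1), the derivatives of $\Xi_m$ and $F_m$ up to order two are uniformly bounded.

First, $\Xi_m(q,q)=\Delta_m(q)\varepsilon_{m-1}(q)\varepsilon_m(q)=\xi_m+\langle H_m,h\rangle+O(|h|^2)$. The gradient $H_m$ is a bounded function of $(X_{m-1},X_m)$. It is centred, since every term of the product rule keeps one of the independent centred factors $\varepsilon_{m-1},\varepsilon_m$.

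Second, for $m\ge3$,
$$\gamma_{m-1}-q=\theta_{m-1}\big(F_{m-2}(q^0)-q^0\big)+O\big(\theta_{m-1}(|h|+\theta_{m-2})\big).$$
Let $J_m:=\partial_\gamma\Xi_m(q^0,q^0)(F_{m-2}(q^0)-q^0)$ and $J_2:=0$. Then $J_m$ is $\varepsilon_m$ times a bounded function of $(X_{m-2},X_{m-1})$, so it is centred as well. Taylor's formula gives
$$\zeta_m=\xi_m+\langle H_m,h\rangle+\theta_{m-1}J_m+O\big(|h|^2+\theta_{m-1}^2+\theta_{m-1}\theta_{m-2}\big).$$
In particular, $\zeta_m-\xi_m=O(|h|+\theta_{m-1})$. By the mean value theorem,
$$\log(1+\theta_m\zeta_m)-\log(1+\theta_m\xi_m)=\theta_m(\zeta_m-\xi_m)+O\big(\theta_m^2(|h|+\theta_{m-1})\big).$$
We sum over $m$ and use the Cauchy–Schwarz inequality:
$$R=\Big\langle\sum_m\theta_mH_m,h\Big\rangle+\sum_m\theta_{m-1}\theta_mJ_m+O\big(|h|^2\sqrt{MU}+|h|U+\sqrt{UW}\big).$$

On $\mathcal N_\delta$, we have $|h|\le\delta$ and $W\le\delta^2D$. So the error term is at most $C\delta D$. For the first sum, we apply Lemma 5.1 to each coordinate with $y=1$ and use $|h|\le\delta$. For the second sum, we apply it with $a_m=d_{m-1}+d_m$ and $y=\delta^2$, noting that $y+T\le\delta^2+CW\le C\delta^2D$. After division by $D$, both terms have expected supremum at most $C\delta$. ∎

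**Lemma 5.7 (Decoupling).** *For fixed $t_1,\dots,t_k\ge0$, the characteristic functions of $(\ell(r(t_j)))_j$ and $(\ell^*(r(t_j)))_j$ differ by $o(1)$ pointwise.*

*Proof.* In this proof, $\theta_m$, $U$ and $W$ without argument are evaluated at $r(\max_jt_j)$. By (B4), $U$ is bounded. By (2) and (B5), $W\to0$. For fixed $s_1,\dots,s_k\in\mathbb R$, let
$$g_m:=\exp\Big(\mathrm i\sum_js_j\log\big(1+\theta_m(r(t_j))\xi_m\big)\Big),\qquad\Pi_m:=\prod_{l\ge m}g_l .$$
Then $|g_m|=1$ and $|g_m-1|\le C\theta_m$. Since $\mathbb E(\xi_m\mid X_m)=0$, the centred variable $\psi_m:=\mathbb E(g_m\mid X_m)-\mathbb Eg_m$ satisfies $|\psi_m|\le C\theta_m^2$.

The product $\Pi_{m+1}$ is a function of $X_m,X_{m+1},\dots$, and $\Pi_{m+2}$ is independent of $X_m$. Hence, for $m<M$,
$$\mathbb E\Pi_m-\mathbb Eg_m\,\mathbb E\Pi_{m+1}=\mathbb E(\psi_m\Pi_{m+1})=\mathbb E\big(\psi_m(g_{m+1}-1)\Pi_{m+2}\big)=O(\theta_m^2\theta_{m+1}).$$
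By telescoping, $|\mathbb E\Pi_2-\prod_m\mathbb Eg_m|\le C\sqrt{UW}\to0$. ∎

*Proof of Theorem 1.* Let $\ell_0(q):=\log L(q,\infty)=\sum_m\log(1+\varepsilon_m\langle p_m,h\rangle)$. By (B2) and $\mathbb E|\sum_m\varepsilon_mp_m|^2\le CM$, we have, uniformly in $q$,
$$\ell_0(q)\le\Big\langle\sum_m\varepsilon_mp_m,h\Big\rangle-c_2\kappa M|h|^2\le O_{\mathbb P}(1)-\tfrac12c_2\kappa M|h|^2. \tag{7}$$
Combining (5), (7) and (B4), we find $c_3>0$ and a tight sequence $\Gamma^{(M)}$, both independent of $\delta$, with
$$\ell_0(q)+\ell(r)\le\Gamma^{(M)}-2c_3D(q,r)\qquad\text{for all }q\in\mathbb S^K,\ r\in(0,\infty].$$
Outside $\mathcal N_\delta$, $D$ is at least of order $M$. By this and Lemma 5.5, the suprema of $\ell_0+\ell$ and of $\log L=\ell_0+\ell+R$ may both be restricted to $\mathcal N_\delta$, with probability tending to one.

Let $\rho:=\sup_{\mathcal N_\delta}|R|/D$ and suppose $\rho\le c_3$. Both functions vanish at $(q^0,\infty)$, and both are negative on $\mathcal N_\delta\cap\{D>\Gamma^{(M)}/c_3\}$. So their suprema over $\mathcal N_\delta$ differ by at most $\rho\,\Gamma^{(M)}/c_3$. Since $\mathbb E\rho\le C\delta$ and $\delta$ is arbitrary,
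$$\max_\Theta\log L=\max_q\ell_0(q)+\sup_r\ell(r)+o_{\mathbb P}(1).$$
This is the expansion of $\Lambda_M$, and tightness follows from (5).

By Lemma 5.3, every subsequence has a further subsequence along which $\bar\ell$ converges in law on compact intervals. By Lemmas 5.7 and 5.3, $\sup\ell$ and $\sup\ell^*$ have the same limit law along it. ∎

*Proof of Proposition 3.3.* Let $r$ depend on $M$ such that $V(r)$ is bounded, and put $L:=L(q^0,r)$. By (2), (B4) and Lemma 5.6, we have $\log L=\ell(r)+o_{\mathbb P}(1)$. If $V(r)\to0$, then $L\to1$ in probability, and Scheffé's lemma gives the first claim.

Now let $V(r)=t$. For $q=q^0$, the $\zeta_m$ in (6) are bounded martingale differences. Hence $\mathbb EL^2\le e^{CU(r)}$ is bounded, and $\mathbb P_{q^0,r}$ is contiguous to $\mathbb P$. By Theorem 1, $\Lambda_M\ge2\log L-o(1)$ in $\mathbb P_{q^0,r}$-probability. Finally, $\mathbb P_{q^0,r}(L\le e^c)\le\mathbb E\min(L,e^c)$. By (5), this tends to zero if first $M\to\infty$ and then $t\to\infty$. ∎

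### 5.3 Least Favourable Distribution

For $\mathcal C=\{(\lambda,\dots,\lambda):\lambda\in[0,1]\}$, the next lemma is due to Ming et al. (2026). We use their idea of combining association with stopping, which builds on Newman and Wright (1982). Instead of symmetric polynomials, we move one coordinate at a time.

**Lemma 5.8 (Ville's Inequality along a Monotone Path).** *Let $Y_1,\dots,Y_n\ge-1$ be independent and centred. Let $\mathcal C\subset[0,1]^n$ be totally ordered in the coordinatewise order. Then, for $x>1$,*
$$\mathbb P\Big(\sup_{\theta\in\mathcal C}\prod_m(1+\theta_mY_m)>x\Big)\le\frac1x .$$

*Proof.* By continuity and monotone convergence, we may assume that $\mathcal C$ is finite. We enlarge it to a sequence $0=\theta^{(0)}\le\dots\le\theta^{(N)}$ in which consecutive vectors differ in one coordinate. Let $P_j$ be the product at $\theta^{(j)}$, and let $\tau$ be the first $j$ with $P_j>x$.

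If step $j+1$ changes coordinate $m$, then $P_{j+1}-P_j=Y_mQ$, where $Q\ge0$ is a function of $(Y_l)_{l\ne m}$. Given these variables, every $P_i$ is non-decreasing in $Y_m$. Thus $1_{\{\tau>j\}}$ is non-increasing in $Y_m$. Chebyshev's association inequality gives $\mathbb E((P_{j+1}-P_j)1_{\{\tau>j\}})\le0$. Summing over $j$, we get $x\,\mathbb P(\tau\le N)\le\mathbb EP_{\tau\wedge N}\le1$. ∎

**Lemma 5.9 (Construction of Maps).** *Let $\mu=\sum_{j=1}^na_j\delta_{x_j}$ with $a_j>0$ and $x_j\in(0,1)$. There is an infinite sequence of markers of the type described in Theorem 2(c) for which $\Lambda_M\Rightarrow\Lambda_\mu$. It satisfies (B1)–(B5) for all $M\ge2$, with $\kappa$ and $\omega$ not depending on $\mu$.*

*Proof.* Let $K=2$, $q^0=(\frac12,\frac12)$ and $p_m=(\frac34,\frac14)$. Then $\Delta_m=w_m=\frac1{16}$. We choose disjoint sets $I_1,\dots,I_n$ of even integers with $|I_j\cap[1,M]|\sim16a_jM^{x_j}$. Let $d_m:=x_j$ for $m\in I_j$, and $d_m:=2$ for all other $m$.

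Of two neighbouring gaps, at least one has length 2. So (B1)–(B5) hold with $\kappa=\frac1{16}$ and $\omega(r)=2e^{-4r}$. Conditions (A2)–(A6) hold because there is one chromosome, there are finitely many gap lengths, and the two allele frequencies are constant and distinct. Moreover,
$$V\big(\tfrac12\log M+s\big)\to\sum_ja_je^{-2sx_j}=v(s),$$
and $\max_m\theta_m\to0$ at these values of $r$. Lemma 5.4 and Theorem 1 give the claim. ∎

*Proof of Theorem 2.* (a) The vectors $(\theta_m(r))_m$, $r\in(0,\infty]$, are totally ordered. By Lemma 5.8, $\mathbb P(\Lambda_M^*>c')\le e^{-c'/2}$ for all $M$ and $c'>0$. We apply Theorem 1 to a continuous $f$ with $1_{[c,\infty)}\le f\le1_{(c',\infty)}$ and let $c'\uparrow c$.

(b), (c) For $\lambda>1$, let $\mu:=n^{-1}\sum_{j=1}^{n^2}\delta_{\lambda^{-j}}$. Then $G(s)=n^{-1/2}\sum_je^{-s\lambda^{-j}}N_j$ with independent standard normal $N_j$. At $s_k:=\lambda^{k+1/2}$, we have $e^{-s_k\lambda^{-j}}\to1_{\{j>k\}}$ as $\lambda\to\infty$. Therefore,
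$$\Lambda_\mu\ge\max_{0\le k\le n^2}\big(2G(s_k)-v(s_k)\big),$$
and the right side converges in law to $\max_{0\le i\le n^2}(2B_{i/n}-i/n)$, where $B$ is a Brownian motion. As $n\to\infty$, this maximum converges to $\sup_{t\ge0}(2B_t-t)$, which exceeds $c$ with probability $e^{-c/2}$.

So there are measures $\mu^{(k)}$ as in Lemma 5.9 with $\liminf_k\mathbb P(\Lambda_{\mu^{(k)}}>c)\ge e^{-c/2}$ for all $c>0$. Lemma 5.9 now gives (c). Together with (a), it also gives $\Lambda_{\mu^{(k)}}\Rightarrow\chi^2(2)$. For (b), we use the map of $\mu^{(k(M))}$, where $k(M)\to\infty$ sufficiently slowly. ∎

### 5.4 Bounded Gaps

The upper bound in the next lemma uses upcrossings, as in Davies (1977).

**Lemma 5.10 (Tails of $\Lambda_\mu$).** *Let $z>0$.*

*(a) $\mathbb P(\Lambda_\mu>z^2)\ge\bar\Phi(z)$, with equality if and only if $\mu$ is a point mass.*

*(b) Suppose that all laws $e^{-2sx}\mu(dx)/v(s)$, $s\in I$, have coefficient of variation at most $\nu$. Then $\mathbb P(\Lambda_\mu>z^2)\le\sqrt{1+\nu^2}\,\varphi(z)/z$.*

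*(c) $\mathbb P(\Lambda_{\rm Exp}>z^2)\sim\sqrt2\,\varphi(z)/z$ as $z\to\infty$.*

*Proof.* We define $u\in\mathbb R$ by $v(s)=z^2e^{2u}$, and put $Y(u):=G(s)/\sqrt{v(s)}$ and $f(u):=z\cosh u$. Then $Y$ has variance one, and
$$\{\Lambda_\mu>z^2\}=\{Y(u)>f(u)\text{ for some }u\}.$$

(a) The point $u=0$ gives the inequality, and the case of a point mass was treated after Definition 2.4. Otherwise, the strict Cauchy–Schwarz inequality shows that $(Y(0),Y(1))$ has a positive density on $\mathbb R^2$. Then $\{Y(0)\le f(0),\,Y(1)>f(1)\}$ has positive probability.

(b) We may assume $\nu>0$. Differentiating the covariance shows that $\frac d{ds}(G/\sqrt v)$ has the same variance as the law $e^{-2sx}\mu(dx)/v(s)$. The mean of this law is $-du/ds$. So $Y'(u)$ has variance at most $\nu^2$, and it is independent of $Y(u)$.

By Rice's formula (Azaïs and Wschebor, 2009, Chapter 3), the expected number of upcrossings of $f$ by $Y$ is $\int\varphi(f)\,\mathbb E(Y'-f')^+du$. Since $\mathbb P(Y(u)>f(u))\to0$ as $u\to-\infty$, we get
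$$\mathbb P(\Lambda_\mu>z^2)\le\int\varphi(f)\big(\nu\varphi(f'/\nu)-f'\,\bar\Phi(f'/\nu)\big)\,du .$$
We integrate the second term by parts and use $f''=f$ and $f\bar\Phi(f)\le\varphi(f)$. This gives the bound
$$(\nu+\nu^{-1})\int\varphi(f)\,\varphi(f'/\nu)\,du.$$
With $y=f'(u)$, we have $f^2=z^2+y^2$ and $du\le dy/z$. So the bound is at most
$$(\nu+\nu^{-1})\frac{\varphi(z)}z\int e^{-y^2/2}\varphi(y/\nu)\,dy=\sqrt{1+\nu^2}\,\frac{\varphi(z)}z .$$

(c) The laws in (b) are exponential, so the upper bound follows with $\nu=1$. Since $v(s)=1/(1+2s)$, the process $Y$ is stationary with correlation $1/\cosh u$. We write $Y(u)=Y(0)/\cosh u+\tilde Y(u)$. Then $\tilde Y$ is independent of $Y(0)$, $\tilde Y(0)=0$, and $N:=\tilde Y'(0)$ is standard normal.

For $Y(0)=z-y/z$ and $u=N/(2z)$, we have $z(Y(u)-f(u))\to N^2/4-y$ as $z\to\infty$. Also, $\varphi(z-y/z)/\varphi(z)\to e^y$. By Fatou's lemma,
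$$\liminf_{z\to\infty}\frac{\mathbb P(\Lambda_{\rm Exp}>z^2)}{\varphi(z)/z}\ge\int_{\mathbb R}e^y\,\mathbb P(N^2/4>y)\,dy=\mathbb Ee^{N^2/4}=\sqrt2 .\qquad∎$$

*Proof of Theorem 3.* (a) Along the subsequence, $V(r_M+s)=\int e^{-2sx}\mu_M(dx)\to v(s)$. By (2), $\max_m\theta_m(r_M+s)\le e^{-\kappa_d(r_M+s)}\to0$. Lemma 5.4 and Theorem 1 give the claim.

(b) The sequence $(\mu_M)$ is relatively compact. Its variance tends to zero if and only if all its limit points are point masses. Since $\bar\Phi(\sqrt{c_\alpha})=\alpha$, the claims follow from (a), Lemma 5.10(a) and the portmanteau theorem.

(c) On $[\kappa_d,d_{\rm up}]$ we have $x^2\le(\kappa_d+d_{\rm up})x-\kappa_dd_{\rm up}$. Hence, for any law on this interval, the second moment divided by the squared mean is at most $(\kappa_d+d_{\rm up})^2/(4\kappa_dd_{\rm up})$. We apply Lemma 5.10(b) to every limit point of $(\mu_M)$ and use that its bound is continuous in $z$. ∎

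### 5.5 Randomly Placed Markers

*Proof of Theorem 4.* (a) We first check Assumption 3.1 with high probability. Fix $\eta>0$. Each of the following bounds holds simultaneously for all $r\ge1$ with probability at least $1-\eta$, with constants depending on $\eta$.

1. $U(r)\le CM/r$. By Daniels (1945), the empirical distribution function of uniform variables stays below $x/\eta$ with probability $1-\eta$. As $1-e^{-x}\le x$, we then have $\#\{m:d_m\le x\}\le Mx/\eta$ for all $x$. We integrate this against $2re^{-2rx}dx$.

2. $W(r)\le CMr^{-3/2}$. This follows from $\mathbb EW(r)\le Mr^{-2}$, Markov's inequality at $r=2^j$ for $j\ge0$, and monotonicity.

3. $1+V(r)\ge c_4M/r$. Choose $w_0>0$ with $\mathbb P(w_2\ge w_0)>0$. Let $N(x)$ count the even $m$ with $d_m\le x$ and $w_m\ge w_0$. For $x\le1$, it is binomial with mean at least $c_5Mx$. By Chebyshev's inequality, $N(x)\ge c_5Mx/2$ holds for all $x=2^{-j}\in[B/M,1]$, except with probability $8/(c_5B)$. We fix $B$ such that this is at most $\eta$. The inequality $V(r)\ge w_0e^{-2}N(1/r)$ then gives the bound for $r\le M/(2B)$. For larger $r$, it is trivial.

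These bounds imply (B4), and (B5) with $\omega(r)=Cr^{-1/2}$. For $r<1$, we use here that $W\le U\le M$ and $V(r)\ge V(1)$. Conditions (B2) and (B3) follow from the law of large numbers. Theorem 1 holds for every sequence of designs with given $\kappa$ and $\omega$, hence uniformly over such designs. Since $\eta$ is arbitrary, it suffices to find the limit of $\Lambda_M^*$, where the $\xi^*_m$ are independent given the design.

Put $r=Mt$ and fix $t_0,x_0>0$. The points $Md_m$ in $[0,x_0]$ converge to a Poisson process of rate one. The probability that two of them belong to neighbouring gaps is at most $x_0^2/M$. Otherwise, their marks $\xi_m^*$ are i.i.d. copies of $\xi_2$, given the gaps. So the claim holds if we restrict the sums to points in $[0,x_0]$ and the suprema to $t\ge t_0$.

We remove both restrictions, for finite $M$ and in the limit, by conditioning on the gaps and allele frequencies. By Lemma 5.1 and $|\log(1+\theta\xi)-\theta\xi|\le C\theta^2$, the omitted part of the sum has expected supremum over $t\ge t_0$, in absolute value, at most $C(\sqrt\tau+\tau)$. Here $\tau=\int_{x_0}^\infty e^{-2t_0x}dx$, which tends to zero as $x_0\to\infty$.

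By (5), the range $t<t_0$ affects the supremum with a probability that vanishes as $t_0\downarrow0$. For finite $M$, this uses bound 3. For the limit, let $w^{(i)}$ be the variance of $\xi^{(i)}$ given its allele frequencies, and let $\bar w:=\mathbb Ew_2>0$. The strong law gives $\sum_{\Gamma_i\le x}w^{(i)}\sim\bar wx$ as $x\to\infty$. Hence, almost surely,
$$\sum_iw^{(i)}e^{-2t\Gamma_i}\sim\frac{\bar w}{2t}\qquad(t\downarrow0). \tag{8}$$

(b) The replacement keeps $\pi_m$ and multiplies $\xi_m$ by $a$. Given the $\Gamma_i$ and the allele frequencies, $(\Gamma_i,a\xi^{(i)})$ is an array for $a\le1$. Let $\rho_a(s):=a^2\bar w(1+2s)/2$. By (8), $V(\rho_a(s))\to1/(1+2s)$ for $s>-\frac12$. The individual variances are at most $Ca^2$, so Lemma 5.4 applies with $\mu=\mathrm{Exp}$.

(c) This follows from Lemma 5.10(a) and (c). ∎

## 6 Discussion

The level of the test for linkage depends on the marker map. For equal gaps, all pairs of neighbouring markers enter the likelihood together as $r$ decreases. The alternative is then a ray, and the limit is $\frac12\chi^2(0)+\frac12\chi^2(1)$. For gaps on many scales, the pairs enter one group after another. The likelihood ratio then behaves like a martingale in $r$, and the limit is $\chi^2(2)$. Theorems 2 and 3 show that the limits for bounded gaps lie between these two laws.

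In practice, the dispersion of $\mu_M$ indicates whether the usual critical value is appropriate for a panel with bounded gaps. The value $2\log(1/\alpha)$ needs no such check. Under Assumption 3.1, $e^{-\Lambda_M/2}$ is itself an asymptotically valid p-value.

Our results are asymptotic, and they assume known allele frequencies. Condition (B5) cannot be dropped from Theorem 2(a), as the Supplementary Material shows. We do not know the least favourable law for maps with tight clusters of markers, and we have not treated designs that violate (B4).

## 7 Supplementary Material

### 7.1 One Cluster of Four Markers Breaks the Bound

Take the design of Theorem 2(b) with $M$ markers, and let $x_M$ be its smallest gap. We add a chromosome with four markers and gaps $x_MM^{-3},\,x_MM^{-1},\,x_MM^{-3}$. The first two markers have $p_m=(0.19,0.01)$ and the last two have $p_m=(0.01,0.19)$. Conditions (B1)–(B4) still hold.

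Let $\hat q$ be the maximum likelihood estimator under $H_0$. By (7), $\hat q-q^0=O_{\mathbb P}(M^{-1/2})$. The statistic $\Lambda$ of the enlarged design satisfies
$$e^{\Lambda/2}\ge\sup_{r\ge r_{\rm lb}}\frac{L(\hat q,r)}{L(\hat q,\infty)},$$
and this ratio is a product over the two chromosomes. Let $E$ be the event that all four new alleles equal 1, so that $\mathbb P(E)=10^{-4}$. We consider two choices of $r$.

First, let $r=M^2/x_M$. The factor of the old chromosome tends to 1, and the three new values $\theta_m$ tend to $(1,0,1)$. On $E$, the ratio tends to $1.81^2>3$.

Second, let $r$ maximize the function $\ell$ of the old chromosome. By (5) and Lemma 5.6, the old factor is $\exp(\sup\ell+o_{\mathbb P}(1))$. By Theorems 1 and 2(b), it exceeds $x>1$ with limiting probability $1/x$, independently of the new alleles. If $\sup\ell>\log x$ and $M$ is large, then $r\le2(\log M)/x_M$, because $\ell=O(1/M)$ for larger $r$.

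On this event, all three new $\theta_m$ tend to 1. So the new factor tends to the likelihood ratio $Q$ for a common ancestral population of the four markers. We have $\mathbb EQ=1$. Direct calculation gives $Q\le2.19$ for all outcomes and $Q=0.0361$ on $E$.

Using the first choice on $E$ and the second on its complement, we obtain
$$\liminf_{M\to\infty}\mathbb P(\Lambda>2\log3)\ge\mathbb P(E)+\tfrac13\mathbb E(Q1_{E^c})=\tfrac13+10^{-4}\Big(1-\frac{0.0361}3\Big)>\tfrac13 .$$
Thus the bound of Theorem 2(a) fails at $c=2\log3$.
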